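# Information Games Are Exactly the Monotone Local Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information Attribution decomposes the mutual information between $n$ inputs and a target by applying a Shapley-style value to a game whose coalitions are down-sets of predictors. We determine which games arise in this way when the state spaces are finite and the distribution is otherwise unrestricted. A game vanishing at the trivial coalition is induced by a distribution with an $m$-valued target if, and only if, it is monotone, satisfies the locality axiom of LP-type problems, and has total worth at most $\log_2 m$. We also bound the size of such distributions. To approximate every induced game of total worth at most one bit within $1/3$ bit, $M^{1-o(1)}$ atoms are necessary, where $M+1$ is the $n$-th Dedekind number, and doubly exponentially many suffice. Finally, implications between linear equations in the worths, with $n$ part of the instance, are decidable for arbitrary inputs and undecidable for independent inputs.

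## 1. Introduction

A basic question about a family of information measures is which values its members can take simultaneously. For joint entropies the answer is complicated. No finite list of linear inequalities generates all valid ones for four variables [12], and the implication problem for conditional independence is undecidable [11]. For the mutual informations between one target and the subsets of inputs the answer is simple. Up to scaling, they can form any monotone set function vanishing at the empty set [6].

Information Attribution, introduced by Ay, Polani and Virgo [1], rests on a much larger family. Each simplicial complex on the inputs receives a number defined by a maximum entropy problem. These numbers form a coalitional game, and the hierarchical value of Faigle and Kern [5] turns the game into a decomposition of mutual information.

Kroupa, Vannucci and Votroubek [10] developed the corresponding theory of values on the space of all games. To justify this generality, they assert without proof that monotonicity is the only special property of the induced games, and that these games form a compact nonconvex set unsuited to game-theoretic methods [10, Section 1.4]. This raises the following realization problem:

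> Which games are induced by a probability distribution, and how large must the distribution be?

We answer the first question completely and give doubly exponential lower and upper bounds for an approximate version of the second. Section 1.1 fixes the setting, Section 1.2 recalls the games, and Section 1.3 describes the results.

### 1.1. The setting

The *inputs* $X=(X_1,\dots,X_n)$ and the *target* $Y$ have finite state spaces $\mathcal X$ and $\mathcal Y$. Their joint distribution $p$ is the *true distribution*, and an *atom* of $p$ is a point of positive probability. The state spaces are not fixed in advance, the inputs may be dependent, and $p$ may have zeros. Logarithms have base $2$.

A *predictor* is a subset $A$ of $V=\{1,\dots,n\}$, and $X_A=(X_i)_{i\in A}$. The set $P$ of all predictors is the player set. A *coalition* is a nonempty down-set of $(P,\subseteq)$. Angle brackets denote generated down-sets, so that $\langle 1,2\rangle=\{\emptyset,\{1\},\{2\}\}$. The *trivial coalition* is $\bot=\{\emptyset\}$.

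Let $\mathcal D$ be the set of coalitions and $M=|\mathcal D|$. We omit the empty coalition of [10], whose worth is always zero. Thus $M+1$ is the $n$-th Dedekind number, and
$$2^{\binom{n}{\lfloor n/2\rfloor}}\le M\le 2^{2^n}.$$
A *game* is a function $v\colon\mathcal D\to\mathbb R$ with $v(\bot)=0$. Distances between games are measured in the maximum norm.

### 1.2. Information games, briefly

Let $S\in\mathcal D$. A distribution $q$ on $\mathcal X\times\mathcal Y$ is *$S$-feasible* if $q_X=p_X$ and $q_{X_AY}=p_{X_AY}$ for all $A\in S$. The *split distribution* $p^S$ is the unique $S$-feasible distribution of maximum entropy, and the game of [1, 10] is $v_p(S)=D(p^S\,\|\,p_Xp_Y)$.

Every $S$-feasible $q$ has marginals $p_X$ and $p_Y$, so its mutual information is $I_q(X;Y)=H(p_X)+H(p_Y)-H(q)$. Hence
$$v_p(S)=\min\{I_q(X;Y)\mid q\text{ is $S$-feasible}\},\tag{1}$$
and $p^S$ is the only minimizer. We call $v$ an *information game* if $v=v_p$ for some true distribution $p$.

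Coalitions generated by one predictor have a familiar worth:
$$v_p(\langle A\rangle)=I(X_A;Y).\tag{2}$$
Indeed, every feasible $q$ satisfies $I_q(X;Y)\ge I(X_A;Y)$, with equality for $q(x,y)=p_X(x)\,p(y\mid x_A)$.

### 1.3. Outline and methodology

Section 2 shows that information games have one property besides monotonicity, called *locality*:
$$v(S)=v(T)=v(S\cap T)\quad\Longrightarrow\quad v(S\cup T)=v(S).$$
The main results are in Section 3.

- **There is no further property.** Every monotone local game with $v(P)\le\log m$ is realized exactly with an $m$-valued target (Proposition 1). In particular, the information games over all finite state spaces form a convex cone.
- **Realizations can be very large.** For large $n$, some information game with a binary target is farther than $1/3$ from the game of every distribution with fewer than $M/((n+7)4^n)$ atoms. Conversely, $2^{O(n8^n)}$ atoms achieve this accuracy for every information game with $v(P)\le1$ (Proposition 2).
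- **Independent inputs admit no comparable description.** Implications between linear equations in the worths are decidable for arbitrary inputs and undecidable for independent ones, when $n$ is part of the instance (Proposition 3).

The main difficulty is exactness. A monotone game is a nonnegative combination of monotone games with values $0$ and $1$, but these usually fail locality and can only be approximated. We construct approximations that preserve every equality $v(S)=v(T)$ with $S\subseteq T$. The remaining error is then removed by convexity.

## 2. Local Games

### 2.1. Locality

**Definition 1.** A game $v$ is *monotone* if $S\subseteq T$ implies $v(S)\le v(T)$. It is *local* if $v(S)=v(T)=v(S\cap T)$ implies $v(S\cup T)=v(S)$, for all $S,T\in\mathcal D$.

Together these are the axioms of the LP-type problems of Sharir and Welzl [16], written for down-sets. As usual in that theory, locality comes from the uniqueness of an optimum.

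**Lemma 1.** *Every information game $v_p$ is monotone and local, and $v_p(P)\le\log|\mathcal Y|$.*

*Proof.* Larger coalitions have fewer feasible distributions, so (1) gives monotonicity. Suppose that $v_p(S)=v_p(T)=v_p(S\cap T)$. Then both $p^S$ and $p^T$ attain the minimum in (1) for $S\cap T$, so they coincide. This common distribution is $(S\cup T)$-feasible, which gives $v_p(S\cup T)\le v_p(S)$. Equality follows by monotonicity. Finally, $v_p(P)=I(X;Y)\le\log|\mathcal Y|$. ∎

Locality is not preserved under limits.

**Example 1.** For $n=2$, locality says only that $v(\langle1\rangle)=v(\langle2\rangle)=0$ implies $v(\langle1,2\rangle)=0$. Let $Y$ and $X_1$ be independent and uniform on $\{1,2\}$ and $\{1,\dots,N\}$, respectively, and put $X_2=Y-X_1$. By (2), $v_p(\langle1\rangle)=0$ and $v_p(\langle2\rangle)=1/N$.

The expectation of $(Y-X_1-X_2)^2$ depends only on two-dimensional marginals, so it vanishes under every $\langle1,2\rangle$-feasible distribution. Therefore $v_p(\langle1,2\rangle)=1$. As $N\to\infty$, these games converge to a game that is not local.

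### 2.2. Closed coalitions

Let $v$ be monotone and local, and let $S\in\mathcal D$. If $T$ and $T'$ contain $S$ and have worth $v(S)$, then $T\cap T'$ has the same worth by monotonicity, and so does $T\cup T'$ by locality. Hence there is a largest coalition $\overline S\supseteq S$ with $v(\overline S)=v(S)$. We call $K$ *closed* if $\overline K=K$. Every $\overline S$ is closed, and so is $P$.

**Lemma 2.** *Let $v$ be monotone and local. If $K$ is closed, $S\subseteq K$ and $K\ne\overline S$, then $v(\overline S)<v(K)$.*

*Proof.* Otherwise $v(K)=v(S)$, so $K\subseteq\overline S$. Since $v(\overline S)=v(K)$, we also get $\overline S\subseteq\overline K=K$, a contradiction. ∎

## 3. Realizations

### 3.1. Models

It is convenient to specify directly what each predictor observes and to construct the inputs afterwards.

**Definition 2.** A *model* consists of a finite set $\Omega$, a distribution $\mu$ of a pair $(\omega,Y)\in\Omega\times\mathcal Y$, and maps $\pi_A$ on $\Omega$ for $A\in P$, called *views*. We require that $\pi_\emptyset$ be constant and that $\pi_{A'}$ be a function of $\pi_A$ whenever $A'\subseteq A$.

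A distribution $\nu$ on $\Omega\times\mathcal Y$ is *$S$-feasible* if $\omega$ and each pair $(\pi_A(\omega),Y)$ with $A\in S$ have the same law under $\nu$ as under $\mu$. The *game of the model* is
$$v_\mu(S)=\min\{I_\nu(\omega;Y)\mid \nu\text{ is $S$-feasible}\}.$$

A true distribution is a model with $\Omega=\mathcal X$ and $\pi_A(x)=x_A$. Additive secret sharing [2, 9] gives a converse.

**Lemma 3.** *For every model there is a true distribution $p$ with $v_p=v_\mu$, with the same distribution of the target, and with $|\mathcal X|\le|\Omega|^{n2^{n-1}}$.*

*Proof.* Identify the values of each view with elements of the cyclic group $G$ of order $|\Omega|$. Given $\omega$, choose for each nonempty $B\in P$ a tuple $(R_{B,i})_{i\in B}\in G^B$ uniformly among those with sum $\pi_B(\omega)$. Make these choices conditionally independent of each other and of $Y$. Put $X_i=(R_{B,i})_{B\ni i}$ and let $p$ be the law of $(X,Y)$. There are $n2^{n-1}$ shares in total.

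Every proper subtuple of $(R_{B,i})_{i\in B}$ is uniform, whatever $\omega$ is. The predictor $A$ holds the complete tuple only when $B\subseteq A$. Therefore:

1. the conditional law of $X_A$ given $\omega$ depends only on $\pi_A(\omega)$;
2. $\pi_A(\omega)$ is almost surely a function of $X_A$.

Let $\nu$ be $S$-feasible for the model. Draw $(\omega,Y)$ from $\nu$, and then draw $X$ given $\omega$ as above. The law of $X$ is unchanged, and by property 1 so is the law of $(X_A,Y)$ for $A\in S$. The data processing inequality gives $v_p(S)\le I_\nu(\omega;Y)$.

Conversely, let $q$ be $S$-feasible for $p$. Draw $(X,Y)$ from $q$, and then draw $\omega$ from its original conditional law given $X$. The law of $(\omega,X)$ is unchanged, and by property 2 so is the law of $(\pi_A(\omega),Y)$ for $A\in S$. Data processing gives $v_\mu(S)\le I_q(X;Y)$. Minimizing over $\nu$ and $q$ finishes the proof. ∎

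Let $\mathcal I_m$ be the set of games of models whose target is uniform on $\{1,\dots,m\}$.

**Lemma 4.** *The set $\mathcal I_m$ is convex and contains the zero game. A convex combination of the games of several such models is realized on the disjoint union of their sets $\Omega$.*

*Proof.* A one-point set $\Omega$ gives the zero game. Given two models and $0<\lambda<1$, put the distribution $\lambda\mu+(1-\lambda)\mu'$ on the disjoint union. For nonempty $A$, let $\pi_A$ report the component together with the old view.

A coalition $S\neq\bot$ contains a nonempty predictor. Its feasible distributions are therefore exactly the mixtures $\lambda\nu+(1-\lambda)\nu'$ of feasible distributions of the two models. The target is uniform in each component, so the mutual information of the mixture is $\lambda I_\nu(\omega;Y)+(1-\lambda)I_{\nu'}(\omega;Y)$. The new game is thus $\lambda v_\mu+(1-\lambda)v_{\mu'}$. ∎

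### 3.2. Lists of coalitions

The next lemma is the main construction. It approximates a two-valued game, with an error that depends only on the first listed coalition containing $S$.

**Lemma 5.** *Let $K_0,\dots,K_k\in\mathcal D$, $m\ge2$ and $\varepsilon>0$. There are a game $w\in\mathcal I_m$ and numbers $0=\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_k\le\varepsilon$ such that*
$$w(S)=\begin{cases}\varepsilon_j&\text{if $j$ is the least index with }S\subseteq K_j,\\ \log m&\text{if there is no such index.}\end{cases}$$

*Proof.* We construct a finite set with views, and give each point $\omega$ a label $y(\omega)\in\{1,\dots,m\}$.

*Step 1: the base.* For a large integer $N$, define
$$\Lambda=\{(z_0,\dots,z_k)\in\mathbb Z^{k+1}\mid 1\le z_1,\dots,z_k\le N,\ \ 1\le z_0+\dots+z_k\le m\},$$
$$y(z)=z_0+\dots+z_k,\qquad \pi_A(z)=(z_i)_{i:\,A\notin K_i}.\tag{3}$$
These maps are views because each $K_i$ is a nonempty down-set. We will use the following property.

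**(Q)** Suppose that two nonnegative measures on $\Lambda\times\{1,\dots,m\}$ have the same marginals of $z$ and of every pair $(z_i,y)$. If one is concentrated on the pairs $(z,y(z))$, then so is the other.

Indeed, both measures give the same integral to
$$(y-y(z))^2=y^2-2\sum_i yz_i+y(z)^2,$$
and this integral is zero.

A *$j$-line* is a set of $m$ points of $\Lambda$ differing only in coordinate $j$. It contains each label once, and $\pi_A$ is constant on it for $A\in K_j$. Distinct $j$-lines are disjoint. Let $\Lambda_j$ be the set of points of $\Lambda$ on no $j$-line. Then $\Lambda_0=\emptyset$. For $j\ge1$, every point with $m\le z_j\le N-m+1$ lies on a $j$-line. Hence
$$|\Lambda_j|\le\frac{2m}{N}\,|\Lambda|.\tag{4}$$

*Step 2: the copies.* Put $\Omega_{k+1}=\Lambda$. For $j=k,\dots,0$, in this order, let
$$E_j=\Lambda_j\cup(\Omega_{j+1}\setminus\Lambda).$$
For each $\omega\in E_j$, create $m-1$ new points, the *copies* of $\omega$, one for each label other than $y(\omega)$. If $c$ is a copy of $\omega$, put $\pi_A(c)=\pi_A(\omega)$ for $A\in K_j$. For $A\notin K_j$, let $\pi_A(c)$ be a new symbol, different for each copy. Let $C_j$ be the set of these copies and $\Omega_j=\Omega_{j+1}\cup C_j$.

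The extended maps are still views. To check this, let $A'\subseteq A$. If $A\in K_j$, then $A'\in K_j$, and the function expressing $\pi_{A'}$ through $\pi_A$ remains valid on the copies. If $A\notin K_j$, it extends to the new symbols. The map $\pi_\emptyset$ stays constant since $\emptyset\in K_j$.

The construction has two properties.

- **(a)** The set $\Omega_j$ is partitioned into groups that contain each label once and on which $\pi_A$ is constant for all $A\in K_j$. The groups are the $j$-lines and the sets formed by a point of $E_j$ with its copies in $C_j$.
- **(b)** If $A\notin K_j$ and $c\in C_j$, then no other point of $\Omega_j$ has the view $\pi_A(c)$.

Moreover, $|\Omega_j\setminus\Lambda|\le m\,(|\Omega_{j+1}\setminus\Lambda|+|\Lambda_j|)$. By (4), the ratio $|\Omega_0\setminus\Lambda|/|\Lambda|$ tends to zero as $N\to\infty$. For large $N$, the numbers
$$\varepsilon_j=\Bigl(1-\frac{|\Omega_j|}{|\Omega_0|}\Bigr)\log m$$
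therefore satisfy $0=\varepsilon_0\le\dots\le\varepsilon_k\le\varepsilon$.

Let $\mu$ be uniform on the pairs $(\omega,y(\omega))$ with $\omega\in\Omega_0$. The target is uniform by (a) with $j=0$. Put $w=v_\mu$.

*Step 3: the worths.* Fix $S\in\mathcal D$. Let $j$ be the least index with $S\subseteq K_j$, or $j=k+1$ if there is none. Let $\nu$ be $S$-feasible.

We show by induction on $i<j$ that $\nu=\mu$ on $C_i\times\mathcal Y$. By the induction hypothesis, the two measures agree outside $\Omega_i\times\mathcal Y$. Their restrictions to $\Omega_i\times\mathcal Y$ thus have the same marginal of $(\pi_A,Y)$ for each $A\in S$. Choose $A\in S\setminus K_i$. By (b), this marginal determines the restriction to $C_i\times\mathcal Y$, as required. Consequently, $\nu=\mu$ outside $\Omega_j\times\mathcal Y$.

Suppose that $j\le k$. Under $\nu$, the target is determined at every point outside $\Omega_j$, so
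$$H_\nu(Y\mid\omega)\le\frac{|\Omega_j|}{|\Omega_0|}\log m.$$
Equality is attained by keeping $\mu$ outside $\Omega_j$ and making $Y$ uniform at every point of $\Omega_j$. This distribution is $S$-feasible by (a), since $S\subseteq K_j$. Hence $w(S)=\varepsilon_j$.

Suppose that $j=k+1$. For each $i$, some $A\in S$ lies outside $K_i$, and its view on $\Lambda$ includes $z_i$. So (Q) applies to the restrictions of $\mu$ and $\nu$ to $\Lambda\times\mathcal Y$. Thus $\nu=\mu$ everywhere, and $w(S)=\log m$. ∎

### 3.3. The characterization

We can now prove the converse of Lemma 1.

**Proposition 1.** *Let $v$ be a game and $m\ge2$ an integer. The following are equivalent.*

1. *$v=v_p$ for a true distribution $p$ with $|\mathcal Y|=m$.*
2. *$v$ is monotone and local, and $v(P)\le\log m$.*

*If they hold, the target can be chosen uniform.*

*Proof.* Lemma 1 shows that 1 implies 2. Assume 2. By Lemma 3, it suffices to prove $v\in\mathcal I_m$. If $v(P)=0$, then $v$ is the zero game. Otherwise Lemma 4 allows us to rescale and assume $v(P)=\log m$.

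Let $\mathcal K$ be the set of closed coalitions of $v$. All closures below refer to $v$. Consider the affine space
$$L=\{t\in\mathbb R^{\mathcal K}\mid t(\overline\bot)=0,\ t(P)=\log m\}.$$
Each $t\in L$ defines a game $w_t(S)=t(\overline S)$. Put
$$R=\{t\in L\mid w_t\in\mathcal I_m\},$$
$$O=\{t\in L\mid t(\overline S)<t(K)\text{ whenever }S\in\mathcal D,\ S\subseteq K\in\mathcal K,\ K\ne\overline S\}.$$
The set $R$ is convex by Lemma 4, and $O$ is open in $L$. By Lemma 2, the restriction of $v$ to $\mathcal K$ lies in $O$, and the game it defines is $v$. It remains to show that $O\subseteq R$.

Take $t\in O$ and enumerate $\mathcal K$ as $K_0,\dots,K_r$ so that $t$ is nondecreasing. By the definition of $O$, the first member containing a coalition $S$ is $\overline S$. In particular, $K_0=\overline\bot$ and $K_r=P$.

For $0\le k<r$, let $t^k\in L$ equal $0$ on $K_0,\dots,K_k$ and $\log m$ on the other members. Apply Lemma 5 to $K_0,\dots,K_k$. The resulting game has worth $\varepsilon_j$ when $\overline S=K_j$ with $j\le k$, and worth $\log m$ otherwise. It is therefore $w_{t'}$ for some $t'\in R$ within $\varepsilon$ of $t^k$. Since $\varepsilon$ is arbitrary, $t^k$ lies in the topological closure of $R$. So does the convex combination
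$$t=\sum_{k=0}^{r-1}\frac{t(K_{k+1})-t(K_k)}{\log m}\;t^k.$$

Thus the open set $O$ lies in the topological closure of $R$. In a finite-dimensional affine space, a convex set and its closure have the same interior [14, Theorem 6.3]. Hence $O\subseteq R$. ∎

**Remark 1.** Any two information games lie in a common $\mathcal I_m$, so the information games form a convex cone. A strictly monotone game is local, since $v(S)=v(T)=v(S\cap T)$ then forces $S=T$. The closure of the cone therefore consists of all monotone games.

The assertion in [10] that monotonicity is the only property is thus correct for properties preserved under limits, and locality is exactly what it omits. The compactness and nonconvexity asserted there can only concern fixed state spaces.

**Remark 2.** For $T\ne\bot$, the unanimity game $u_T$ has worth $1$ at the coalitions containing $T$ and $0$ elsewhere. It is an information game if, and only if, $T=\langle A\rangle$ for a single predictor $A$. In that case locality is immediate. If $T$ has distinct maximal elements $A$ and $A'$, locality fails for $T\setminus\{A\}$ and $T\setminus\{A'\}$.

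The Hierarchical Strength axiom, which singles out the hierarchical value in [1, 5], is a condition on unanimity games. In $u_{\langle A\rangle}$ all players except $A$ are null, so Efficiency and the Null player axiom already determine the allocation. When imposed only on information games, Hierarchical Strength is therefore satisfied by every sharing value of [10].

### 3.4. The number of atoms

Let $s_n$ be the least $s$ such that every information game with $n$ inputs and $v(P)\le1$ is within $1/3$ of the game of a true distribution with at most $s$ atoms. The approximating distribution may have any target.

Our lower bound counts the essentially different distributions with $s$ atoms. It uses a sensitivity theorem for linear inequalities, obtained from [15, Theorem 10.5] by taking the zero objective.

> Let $W$ be a matrix with $d$ columns and entries in $\{0,\pm1\}$. If $Wx\le b$ and $Wx\le b'$ are both solvable, then for every solution $x$ of the first system there is a solution $x'$ of the second with $\|x-x'\|_\infty\le d\cdot d!\cdot\|b-b'\|_\infty$.

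**Lemma 6.** *There is an absolute constant $s_0$ with the following property. For $s\ge s_0$, the true distributions with at most $s$ atoms fall into at most $s^{(n+7)s}$ classes, such that the games of two members of one class are within $1/5$ of each other.*

*Proof.* After renaming values and adding points of probability zero, such a distribution is a model with $\Omega=\mathcal Y=\{1,\dots,s\}$. Its views are determined by the $n$ coordinate maps $\Omega\to\{1,\dots,s\}$, so there are at most $s^{ns}$ choices of views. Fix one.

Extend the definition of feasibility to nonnegative measures, and put
$$h(\nu)=\sum_{\omega,y}\nu(\omega,y)\log\frac{\nu(\omega)}{\nu(\omega,y)},\qquad F_S(\mu)=\max\{h(\nu)\mid\nu\text{ is $S$-feasible for }\mu\}.$$
For a probability distribution $\mu$ we have $v_\mu(S)=F_\bot(\mu)-F_S(\mu)$.

The function $h$ is nonnegative, concave and positively homogeneous, hence superadditive. If $\mu\ge\mu'$ and $\nu'$ is feasible for $\mu'$, then $\nu'+\mu-\mu'$ is feasible for $\mu$. Therefore $F_S$ is nondecreasing and positively homogeneous.

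We round $\mu$ in two steps. First obtain $\mu'$ by setting the entries below $\tau=2^{-s^3}$ to zero. The feasible measures are the solutions of a system with $s^2$ unknowns and coefficients in $\{0,\pm1\}$, and its right-hand sides change by at most $s\tau$. An optimal $\nu$ for $\mu$ is thus within
$$\theta=s^3\,(s^2)!\,\tau$$
of a feasible $\nu'$ for $\mu'$ in each coordinate. The function $f(a)=-a\log a$ satisfies $|f(a)-f(b)|\le2\sqrt{|a-b|}$ on $[0,1]$. Since $h(\nu)=\sum_{\omega,y}f(\nu(\omega,y))-\sum_\omega f(\nu(\omega))$, we get
$$0\le F_S(\mu)-F_S(\mu')\le4s^2\sqrt\theta.$$

Next obtain $\mu''$ by rounding each nonzero entry of $\mu'$ down to a power of $1-1/s$. The exponents lie between $0$ and $s^4$. As $(1-1/s)\mu'\le\mu''\le\mu'$ and $F_S(\mu')\le\log s$,
$$0\le F_S(\mu')-F_S(\mu'')\le\frac{\log s}{s}.$$

Both errors tend to zero as $s\to\infty$, because $\log\theta\le(2s^2+3)\log s-s^3$. Choose $s_0\ge2$ so that their sum is at most $1/10$ for $s\ge s_0$. Then $v_\mu(S)$ is within $1/10$ of $F_\bot(\mu'')-F_S(\mu'')$.

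Classify the distributions by their views and by $\mu''$. The measure $\mu''$ has at most $s$ nonzero entries, so it has at most $(s^2(s^4+2))^s\le s^{7s}$ possible values. ∎

**Proposition 2.** *For all sufficiently large $n$,*
$$\frac{M}{(n+7)\,4^n}\le s_n\le2^{O(n8^n)}.$$
*In particular, $\log s_n\ge(1-o(1))\binom{n}{\lfloor n/2\rfloor}$ and $\log\log s_n=\Theta(n)$.*

*Proof.* *Upper bound.* A monotone game with $v(P)\le1$ is a convex combination of at most $M$ monotone games with values in $\{0,1\}$, namely the indicators of its upper level sets and the zero game. By Lemmas 3 and 4, it suffices to approximate each such game $u$ within $1/3$ by a model with a uniform binary target and $2^{O(4^n)}$ points.

Call $K$ *losing* if $u(K)=0$. Let $A_0,\dots,A_k$ be all predictors for which $\langle A_i\rangle$ is losing, so that $0\le k<2^n$. Take the base $\Lambda$ from Lemma 5 with
$$K_i=\langle A_i\rangle,\qquad m=2,\qquad N=3M\,2^{k+3}.$$
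Formula (3) defines $\pi_A$ on all of $\mathbb Z^{k+1}$. Let $\rho(z)=(-1)^{y(z)}$ on $\Lambda$ and $\rho(z)=0$ elsewhere.

Let $Q_i$ be the operator that sums a finitely supported function on $\mathbb Z^{k+1}$ over coordinate $i$ and places the result at $z_i=0$. These operators commute, are idempotent, and do not increase the $\ell^1$ norm. The two points of an $i$-line cancel, so $\|Q_i\rho\|_1\le4|\Lambda|/N$ by (4). The integer-valued function
$$\sigma=\rho-\prod_{i=0}^k(1-Q_i)\,\rho$$
therefore satisfies
$$Q_i(\rho-\sigma)=0\ \text{ for all }i,\qquad \|\sigma\|_1\le2^{k+1}\cdot\frac{4|\Lambda|}{N}=\frac{|\Lambda|}{3M}.\tag{5}$$

For each losing $K$, add a set $C_K$ containing $|\sigma(z)|$ new points for every $z$. Such a point has the label $y$ with $(-1)^y=-\operatorname{sign}\sigma(z)$. Its view is $\pi_A(z)$ for $A\in K$, and a new symbol of its own for $A\notin K$. As in Lemma 5, these maps are views.

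Let $\Omega$ be the union of $\Lambda$ and all $C_K$, and let $\mu$ be uniform on the labelled points. The target is uniform because $\sum_z\sigma(z)=\sum_z\rho(z)=0$. By (5),
$$|\Omega|\le\tfrac43|\Lambda|\le3N^k=2^{O(4^n)}.$$

If $K$ is losing, each $A\in K$ equals some $A_i$, and then $\pi_A$ omits $z_i$. By (5), each value of $\pi_A$ occurs on $\Lambda\cup C_K$ equally often with the two labels. Making $Y$ uniform on $\Lambda\cup C_K$ is thus $K$-feasible, so $v_\mu(K)\le1-|\Lambda|/|\Omega|\le1/3$.

If $u(S)=1$, then $S$ is contained in no losing coalition. The new symbols force every $S$-feasible distribution to agree with $\mu$ on each $C_K$. Since $S\not\subseteq\langle A_i\rangle$ for all $i$, property (Q) then forces agreement on $\Lambda$. Hence $v_\mu(S)=1$.

*Lower bound.* The $M-1$ nontrivial coalitions have at most $2^n-1$ different cardinalities, and $M\ge2^n$. So some family $\mathcal A$ of at least $M/2^n$ nontrivial coalitions has a common cardinality. For $\mathcal B\subseteq\mathcal A$, let $u_{\mathcal B}(S)=1$ if $S$ contains a member of $\mathcal B$, and $u_{\mathcal B}(S)=0$ otherwise. Put
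$$g_{\mathcal B}(S)=\frac9{10}\,u_{\mathcal B}(S)+\frac1{10}\cdot\frac{|S|-1}{2^n-1}.$$
These games are strictly monotone and have total worth at most $1$. By Proposition 1, they are information games with a binary target. Since $\mathcal A$ is an antichain, any two of them are at distance $9/10$.

Let $s=\max(s_n,s_0)$, and approximate each $g_{\mathcal B}$ within $1/3$ using at most $s$ atoms. The approximating games are at mutual distance at least $9/10-2/3>1/5$. Their distributions lie in different classes of Lemma 6, so
$$(n+7)\,s\log s\ge|\mathcal A|\ge M/2^n.$$
For large $n$ this forces $s>s_0$, so $s=s_n$. If $s\ge M$, the claim holds. Otherwise $\log s\le2^n$, and the claim follows from the last inequality. ∎

**Remark 3.** For exact realization there is no uniform bound on the number of atoms, even when $n=2$ and $v(P)\le1$. The sensitivity theorem shows that each $F_S$ is continuous, so the games of distributions with at most $s$ atoms form a compact set. By Example 1, the information games with $v(P)\le1$ do not form a closed set.

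### 3.5. Independent inputs

An instance of the *implication problem* for a class of information games consists of $n$ and linear forms $\ell_0,\dots,\ell_k$ on $\mathbb R^{\mathcal D}$ with integer coefficients. It asks whether
$$\ell_1(v)=\dots=\ell_k(v)=0\quad\Longrightarrow\quad\ell_0(v)=0$$
holds for every game with $n$ inputs in the class.

We use the following theorem of Li [11, Theorem 3]. It is undecidable whether a finite list of statements $Z_A\perp Z_B\mid Z_C$, each with $A,B,C$ pairwise disjoint, implies another such statement for all finite-valued random vectors $Z$.

**Proposition 3.** *The implication problem is decidable for the class of all information games. It is undecidable for the class of information games with mutually independent inputs.*

*Proof.* By Proposition 1, the information games are defined by an explicit finite Boolean combination of linear inequalities. The existence of a counterexample thus reduces to the solvability of finitely many rational systems of strict and non-strict linear inequalities.

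For the second assertion, associate with $Z_A\perp Z_B\mid Z_C$ the form
$$\ell(v)=v(\langle A\cup B\cup C\rangle)+v(\langle C\rangle)-v(\langle A\cup C\rangle)-v(\langle B\cup C\rangle).$$
If the inputs are independent, their joint entropies are additive, and (2) gives
$$\ell(v_p)=I(X_A;X_B\mid X_C,Y).$$
If an implication between independence statements is valid, it holds for the conditional law of $X$ given each value of $Y$. The associated implication between forms is then valid for independent inputs.

Conversely, let $Z$ be a counterexample to an implication between independence statements. We may assume that $Z$ takes values in $G^n$ for a finite cyclic group $G$. Let $Y$ be uniform on $G^n$ and independent of $Z$, and put $X=Z+Y$. Then $X$ is uniform, so the inputs are independent. Moreover, $I(X_A;X_B\mid X_C,Y)=I(Z_A;Z_B\mid Z_C)$. Hence $v_p$ is a counterexample to the implication between forms. Li's theorem completes the proof. ∎

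### 3.6. Other realization results

The closest earlier result known to us is that of Farràs, Hansen, Kaced and Padró [6]. Every monotone $f\colon P\to[0,1]$ with $f(\emptyset)=0$ and $f(V)=1$ has the form $f(A)=I(X_A;Y)/H(Y)$. This concerns the $2^n$ coalitions $\langle A\rangle$, and it follows from Proposition 1 by taking $v(S)=\max_{A\in S}f(A)$ and $m=2$. Proposition 1 prescribes all $M$ worths simultaneously. Cover and Van Campenhout [3] proved an earlier result of this kind for the ordering of feature subsets by error probability. Rauh [13] used secret sharing schemes as test cases for information decompositions.

Several ingredients of our construction are known.

- The base $\Lambda$ is the scheme of Ito, Saito and Nishizeki [9], carried out over the integers as in [4].
- Property (Q) is related to the uniqueness of additive sets in discrete tomography [7].
- Describing a game by the first listed coalition containing $S$ parallels the concrete representation of LP-type problems by Gärtner, Matoušek, Rüst and Škovroň [8]. Their representation uses subsets of an ordered set as constraints and preserves the combinatorial structure. Ours must use marginal constraints and reproduce the numerical worths.

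The successive copies in Lemma 5 are the additional step that makes the realization exact.

## 4. Conclusions

Over arbitrary finite state spaces, monotonicity and locality describe the information games completely, and the only further restriction imposed by an $m$-valued target is $v(P)\le\log m$ (Proposition 1). Axioms for values can therefore be studied directly on the games that occur in Information Attribution. Covering this class, even approximately, takes doubly exponentially many atoms (Proposition 2). For independent inputs there is no computable description by finitely many rational linear conditions for each $n$ (Proposition 3).

Two questions remain open. First, the bounds in Proposition 2 agree only in being doubly exponential, and we do not know whether $s_n=M^{O(1)}$. Second, our distributions have zeros, and these cannot always be avoided. For $n=2$ and strictly positive $p$, the intersection property of conditional independence shows that $v_p(\langle1\rangle)=v_p(\langle2\rangle)=v_p(P)$ forces $v_p=0$. It would be interesting to characterize the games of strictly positive distributions.
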